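\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Hel}{\mathsf{H}^2}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\main}{\mathsf{main}}
\newcommand{\side}{\mathsf{side}}
\newcommand{\Low}{\mathsf{Low}}

\title{Randomized Least Squares Value Iteration has\\ Sublinear Privacy Loss in Markov Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The exploration noise of Randomized Least Squares Value Iteration (RLSVI) is known to give joint differential privacy for a user's rewards, with a privacy loss linear in the number of episodes $K$. We determine the growth in $K$ when the other users' states evolve according to a Markov decision process (MDP). The algorithm is unchanged, the rewards are arbitrary, and the adversary knows all the data of all other users. We prove that the privacy loss is $\tilde O(\sqrt K)$ in every tabular MDP. For users whose transitions are possible in the MDP, it is at most $\rho+2\sqrt{\rho\log(1/\delta)}$ with $\rho=O\big(\frac{\log(HSAK/\delta)}{SHq}\big)$, where $S$ and $A$ count the states and actions, $H$ is the horizon and $q$ is the smallest positive visitation probability. The resulting rate $\min\{1/q,\sqrt K\}$ is tight up to logarithmic factors, even for i.i.d.\ users with two states and two actions. The upper bounds extend to populations with some adversarial transitions. If every policy can reach every state, whole trajectories are protected with loss $O(\log^3K)$, without clipping.
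\end{abstract}

\section{Introduction}
In episodic reinforcement learning (RL), an agent often serves one person per episode. What it learns from one patient or customer affects the actions it offers to later ones, who may then infer something about their predecessor. Joint differential privacy (JDP) \cite{kearns}, a form of differential privacy (DP) \cite{dwork}, limits such inference. It requires that the actions offered to everyone else have nearly the same law when one user's data is replaced.

Randomized Least Squares Value Iteration (RLSVI) \cite{osband,russo} explores by adding Gaussian noise to its value estimates. Lu, Gajane, Bai and Talebi \cite{lu} showed that this noise already protects rewards. With $S$ states, $A$ actions, horizon $H$ and $K$ episodes, their theorem gives $(\varepsilon,\delta)$-JDP for
\begin{equation}\label{eq:eps}
\varepsilon=\rho+2\sqrt{\rho\log(1/\delta)}
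\end{equation}
with $\rho=\frac{2AK}{H^2\log(2HSA)}$. Their proof makes all noisy Q-values public and pays the same amount in every episode, so the guarantee degrades linearly in $K$. It does not use that a JDP adversary sees only the actions actually taken. Nor does it use that states evolve according to a Markov decision process (MDP), which is the model in which the regret of RLSVI is analyzed.

In this work, we use both facts. All users may have arbitrary rewards, up to $C$ of the unprotected users may also have arbitrary transitions, and all data except that of the protected user is revealed. Let $L=\log(4HSAK/\delta)$, and let $q$ be the smallest positive probability with which a deterministic policy visits a state at a given step. Theorem~\ref{thm:main} proves \eqref{eq:eps} for each of
\[
\rho_0=\frac{2K}{SH^2\log(2HSA)},\qquad
\rho_1=cL\sqrt{HAK}\Big(HA(S+L)+\frac CS\Big),\qquad
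\rho_2=c\Big(\frac{L}{SHq}+\frac{C}{SH^2}\Big).
\]
Here $c$ is a universal constant, and $\rho_2$ requires that no user makes a transition of probability zero. The bound $\rho_0$ is an elementary baseline which contains the theorem of \cite{lu}. The substance is in the other two. For $C=0$ they replace $K$ by $\tilde O(\sqrt K)$ uniformly over MDPs, and by $O(\log K)$ in each fixed MDP.

One might expect the logarithmic rate to hold uniformly, since RLSVI collects more data wherever it is uncertain. Theorem~\ref{thm:lower} shows that it does not: a rarely visited state can visibly influence many decisions, and the rate $\min\{1/q,\sqrt K\}$ is tight up to logarithms. Finally, \cite{lu} left the protection of states open and proposed clipping the Q-values for this purpose. Theorem~\ref{thm:traj} protects the entire trajectory, without clipping and with polylogarithmic loss, when every policy can reach every state.

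\subsection{Related work}
RLSVI is studied in \cite{osband}, and the tuning considered here comes from the worst-case regret analysis of \cite{russo}. JDP was brought to tabular RL in \cite{vietri}, whose model of users we adopt. That paper and its successors \cite{chowdhury,qiao} add noise to the counts of an optimistic algorithm. The closest work to ours is \cite{lu}, which analyzes RLSVI without added noise.

For bandits, \cite{ou} proved by composition that Gaussian Thompson sampling is private, and \cite{maciazek} treats Gaussian process posterior sampling. An earlier note \cite{tossou} states a polylogarithmic bound for Thompson sampling, with a proof sketch in which the privacy cost decreases with the number of pulls. We share that intuition but do not use the result. In an MDP there is a further obstacle, because a reward influences decisions in episodes that never visit the place where it was collected.

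Several of our tools have precedents. Gaussian noisy maximization can be more private than the underlying Gaussian vector \cite{lebensold}. Charging privacy only to rounds with a designated outcome is the idea of target charging \cite{cohen}. Truncated log-likelihood ratios were controlled by the Hellinger distance in \cite{wong}. Comparing empirical and true transitions up to a factor $1+1/H$ is standard in regret analysis \cite{azar}.

\section{Models and preliminaries}
We write $c$ for positive universal constants that may change between occurrences, and $a\lesssim b$ for $a\le cb$. Throughout, $A\ge2$, $\delta\in(0,1/2]$ and $L=\log(4HSAK/\delta)$, so that $\sum_{i\le K}1/i\le L$. The standard normal density $\phi$ and upper tail $\bar\Phi$ satisfy the Mills inequalities
\begin{equation}\label{eq:mills}
z\le\phi(z)/\bar\Phi(z)\le1+z_+ .
\end{equation}
For laws on a finite set, let $\TV(\nu,\nu')=\sum(\nu-\nu')_+$ and $\Hel(\nu,\nu')=\sum(\sqrt\nu-\sqrt{\nu'})^2$. Recall that $\Hel$ is the square of a metric, is jointly convex, does not increase under post-processing, and is at most $2\TV$.

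\subsection{Definition and interaction protocol}
An episode starts in a fixed state $s_1$ and has $H$ steps. A \emph{triple} $y=(h,s,a)$ consists of a step, a state and an action, with $s=s_1$ if $h=1$. The transition kernel is $P(\cdot|y)$. Policies are deterministic, and $\pi$ \emph{selects} $(h,s,a)$ if $\pi_h(s)=a$. Let $d^\pi(y)$ be the probability that $\pi$ visits $y$ under $P$, and put
\[
q=\min\{d^\pi(y):d^\pi(y)>0\},
\]
the minimum being over all $\pi$ and $y$.

As in \cite{vietri}, a \emph{user} assigns a reward in $[0,1]$ and a next state to each action sequence $(a_1,\dots,a_h)$, $h\le H$. The agent serves user $u_k$ in episode $k$. A random user is \emph{Markov} if, under every policy, its states form a Markov chain governed by $P$. Nothing is assumed about its rewards. A user is \emph{feasible} if it never makes a transition of $P$-probability zero. Markov users are almost surely feasible.

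\subsection{Differential privacy under episodic RL}
Two laws are \emph{$(\eta,\zeta)$-close} if $\nu(E)\le e^\eta\nu'(E)+\zeta$ and $\nu'(E)\le e^\eta\nu(E)+\zeta$ for all events $E$.

\begin{definition}[JDP in an environment]\label{def:jdp}
Fix an index $j$ and two users $u,u'$. Let $(u_k)_{k\ne j}$ be independent random users, all but at most $C$ of them Markov. The \emph{view} consists of all the users $(u_k)_{k\neq j}$ and all the actions they receive. An agent is $(\varepsilon,\delta)$-JDP for \emph{trajectories} in the environment $(P,C)$ if, for all such choices, the laws of the view under $u_j=u$ and $u_j=u'$ are $(\varepsilon,\delta)$-close. It is $(\varepsilon,\delta)$-JDP for \emph{rewards} if this holds whenever $u,u'$ differ only in their rewards.
\end{definition}

\begin{remark}
For $C=K-1$ this is ordinary JDP, and the reward version uses the neighboring relation of \cite{lu}. For smaller $C$, the randomness of the other users cannot mask anything, because their realized data is in the view. Indeed, for each $j,u,u'$, Markov's inequality shows that with probability at least $1-2\sqrt\delta$ the realized pair of user sequences satisfies the ordinary $(\varepsilon,\sqrt\delta)$-JDP inequalities. This is in the spirit of random DP \cite{hall}.
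\end{remark}

We use four general lemmas, proved in Appendix~\ref{app}. The first three concern laws on a finite set, and $\ell=\log(\nu/\nu')$.

\begin{lemma}[Gaussian shifts]\label{lem:shift}
Let $\nu,\nu'$ be the laws of $f(Z)$ and $f(Z+v)$, where $Z$ is a standard Gaussian vector. Then $\E_\nu e^{\lambda\ell}\le e^{\lambda(\lambda+1)\|v\|^2/2}$ for $\lambda\ge0$. If $\|v\|\le2\gamma/\sqrt\Lambda$ with $0<\gamma\le1\le\Lambda$, then $\nu,\nu'$ are $(10\gamma,e^{-6\Lambda})$-close, $\Hel(\nu,\nu')\le\gamma^2$, and
\[
\E_\nu\big[e^{\lambda\ell}\mathbf 1\{\ell>10\gamma\}\big]\le e^{1-6\Lambda}\qquad\text{for }0\le\lambda\le1/(10\gamma).
\]
\end{lemma}

\begin{lemma}[From closeness to Hellinger distance]\label{lem:hel}
Let $\nu,\nu'$ be $(\eta,\zeta)$-close.
\begin{enumerate}
\item[(a)] $\Hel(\nu,\nu')\le2\eta\TV(\nu,\nu')+2\zeta$.
\item[(b)] If $\nu-\nu'$ does not change sign outside a set $G$, then $\Hel(\nu,\nu')\le2\eta^2\max\{\nu(G),\nu'(G)\}+2(1+\eta)\zeta$.
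\end{enumerate}
\end{lemma}

\begin{lemma}[From Hellinger distance to privacy loss]\label{lem:mgf}
If $\nu,\nu'$ have the same support, $\eta>0$ and $0<\lambda\le1/\eta$, then
\[
\E_\nu e^{\lambda\min\{\ell,\eta\}}\le1+\big(\lambda(3+\eta)+\lambda^2(2+\eta)^2\big)\Hel(\nu,\nu').
\]
\end{lemma}

\begin{lemma}[Martingale Chernoff bound]\label{lem:mart}
Let $Y_k\in[0,1]$ be adapted, with conditional means $\mu_k$. For every real $\lambda$, the process $\exp\big(\sum_{i\le k}(\lambda Y_i-(e^\lambda-1)\mu_i)\big)$ is a supermartingale, and it ever exceeds $1/\alpha$ with probability at most $\alpha$. In particular, $\sum\mu_k\le2\sum Y_k+2\log(1/\alpha)$ with probability at least $1-\alpha$.
\end{lemma}

\section{RLSVI has sublinear privacy loss}\label{sec:main}
We bound what each episode reveals in terms of the probability that it collects new data. Lemma~\ref{lem:support} does this using $q$, and Lemma~\ref{lem:tie} does it for every MDP. New data dilutes the protected record, so these bounds can be summed over episodes (Theorem~\ref{thm:main}).

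\paragraph{Notation for empirical estimates}
Before episode $k$, let $N(y)$ be the number of visits to $y$. Let $\hat R(y)$ and $\hat P(\cdot|y)$ be the empirical mean reward and transition law, both zero if $N(y)=0$. We suppress their dependence on $k$. Put
\[
\Lambda_k=\log(2HSAk),\quad \beta_k=\tfrac12SH^3\Lambda_k,\quad \sigma(y)^2=\frac{\beta_k}{N(y)+1},\quad \zeta_k=e^{-6\Lambda_k},\quad \gamma=\frac1{H\sqrt S}.
\]

\paragraph{Implementation details}
We analyze exactly Algorithm 1 of \cite{lu}. In episode $k$ it draws independent standard normals $Z_y$ and forms the perturbed rewards $W(y)=\hat R(y)+\sigma(y)Z_y$. Starting from $V_{H+1}=0$, it computes
\begin{equation}\label{eq:rlsvi}
Q(h,s,a)=W(h,s,a)+\langle\hat P(\cdot|h,s,a),V_{h+1}\rangle,\qquad V_h(s)=\max_aQ(h,s,a).
\end{equation}
It then runs the greedy policy $\pi^k=\pi(W)$ and updates the counts. Ties have probability zero, and we break them by a fixed order.

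\paragraph{The transcript}
Fix $j,u,u'$ as in Definition~\ref{def:jdp}. We call user $j$ the \emph{target}, and write $\P,\P'$ for the two worlds. Let $O_j=\pi^j$, and for $k\ne j$ let $O_k$ consist of $u_k$ and the actions of episode $k$. The transcript $(O_k)_k$ contains the view. Moreover, $O_{<k}$ determines the empirical estimates before episode $k$ in both worlds. Write $\P_k,\E_k$ for conditioning on $O_{<k}$.

For $k\le j$ the conditional law of $O_k$ is the same in both worlds. For $k>j$, let $\nu_k,\nu_k'$ be the laws of the actions given $O_{<k}$ and $u_k$. They have the same support, since the Q-table has a positive density in both worlds. Let $\ell_k$ be $\log(\nu_k/\nu_k')$ at the realized actions, and put
\[
\Delta_k=\E_k\Hel(\nu_k,\nu_k').
\]
The log-likelihood ratio of the transcript is $\sum_{k>j}\ell_k$. Since $u$ and $u'$ can be exchanged, JDP follows once we show
\begin{equation}\label{eq:goal}
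\P\Big(\sum_{k>j}\ell_k>\varepsilon\Big)\le\delta .
\end{equation}

In the rest of this section $u,u'$ differ only in rewards. The target then visits the same set $X$ of $H$ triples in both worlds. The counts and $\hat P$ agree, and $\hat R'=\hat R+\xi$, where $\xi$ vanishes outside $X$ and $|\xi(x)|\le1/N(x)$ on $X$. Hence
\begin{equation}\label{eq:norm}
\frac{\xi(x)^2}{\sigma(x)^2}\le\frac{4}{SH^3N(x)\Lambda_k},\qquad \sum_{x\in X}\frac{\xi(x)^2}{\sigma(x)^2}\le\frac{4\gamma^2}{\Lambda_k}.
\end{equation}

\begin{lemma}\label{lem:support}
If all users are feasible and user $k>j$ is Markov, then
\[
\Delta_k\lesssim\frac1{SH^2q}\sum_{x\in X}\frac{\P_k(\text{episode $k$ visits }x)}{N(x)}+H^2\zeta_k .
\]
\end{lemma}
\begin{proof}
Let $D(W)=\{y:d^{\pi(W)}(y)>0\}$. The actions given to a feasible user are a function of $D(W)$, so it suffices to compare the laws of $D(W)$ and $D(W+\xi)$.

We claim that if $x\notin D(W)$, then lowering $W(x)$ leaves $D(W)$ unchanged. No Q-value increases. By backward induction, the Q-values of the triples $y\in D(W)$ stay the same. Indeed, $y\ne x$, and by feasibility each $s'$ with $\hat P(s'|y)>0$ is reachable under $\pi(W)$. The triple selected at $s'$ thus lies in $D(W)$, keeps its Q-value, and remains the maximizer. So the policy is unchanged at all reachable states, which proves the claim.

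Apply the coordinates of $\xi$ one at a time, and let $\chi_0,\dots,\chi_H$ be the successive laws of $D$. Suppose that step $i$ changes coordinate $x$, and let $G=\{D:x\in D\}$. By the claim, $\chi_{i-1}-\chi_i$ does not change sign outside $G$. By \eqref{eq:norm} and Lemma~\ref{lem:shift}, these two laws are $\big(10(SH^3N(x))^{-1/2},\zeta_k\big)$-close, and each gives $G$ mass at most $e^{10}\chi_0(G)+\zeta_k$. Lemma~\ref{lem:hel}(b) yields
\[
\Hel(\chi_{i-1},\chi_i)\lesssim\frac{\chi_0(G)}{SH^3N(x)}+\zeta_k .
\]
Episode $k$ visits $x$ with probability at least $q\chi_0(G)$. The lemma now follows from $\Hel(\chi_0,\chi_H)\le H\sum_i\Hel(\chi_{i-1},\chi_i)$.
\end{proof}

If $q$ is tiny, $X$ may often be reachable and yet seldom be visited. Its influence on the Q-values along a typical trajectory is then small, and it can change an action only at a near tie. To make this precise, define the excess of the empirical kernel by
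\[
\ex(y)=\sum_{s'}\big(\hat P(s'|y)-(1+1/H)P(s'|y)\big)_+\in[0,1].
\]

\begin{lemma}\label{lem:tie}
Let $K\ge A$, let user $k>j$ be Markov, and let $y_1,\dots,y_H$ be the triples it visits. Then
\[
\Delta_k\lesssim\frac{\sqrt{AK}}{SH^{3/2}}\,\E_k\sum_{h=1}^H\big(|\xi(y_h)|+H\ex(y_h)\big)+\zeta_k .
\]
\end{lemma}
\begin{proof}
For a policy $\pi$ and a triple $y$ at step $h$, define
\[
g^\pi(y)=|\xi(y)|+\sum_{s'}\hat P(s'|y)\,g^\pi(h+1,s',\pi_{h+1}(s')),
\]
where the sum is absent for $h=H$. Then $0\le g^\pi\le H$, and $g^\pi(y)$ depends on $\pi$ only through steps after $h$.

\emph{Reduction to near ties.} Fix $u_k$. Let $Q,\pi$ come from $W$, and let $Q',\pi'$ come from $W+\xi$. Backward induction in \eqref{eq:rlsvi} gives $Q-Q'\le g^\pi$ and $Q'-Q\le g^{\pi'}$. Let $F$ be the set of $W$ for which the user visits some $y=(h,s,a)$ such that
\begin{equation}\label{eq:tie}
Q(h,s,a')\ge Q(y)-g^{\pi(W)}(y)\quad\text{for some }a'\ne a.
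\end{equation}
Suppose the two action sequences first differ at $(h,s)$, with actions $a$ and $a'$. Then
\[
[Q(h,s,a)-Q(h,s,a')]+[Q'(h,s,a')-Q'(h,s,a)]\le g^\pi(h,s,a)+g^{\pi'}(h,s,a'),
\]
so $W\in F$ or $W+\xi\in F$. By \eqref{eq:norm} and Lemma~\ref{lem:shift}, the second event has probability at most $\zeta_k$ plus $e^{10}$ times that of the first. Applying Lemma~\ref{lem:hel}(a) and averaging over $u_k$, we get
\begin{equation}\label{eq:DF}
\Delta_k\lesssim\gamma\,\P_k(W\in F)+\zeta_k .
\end{equation}

\emph{Probability of a near tie.} Let $M=4\sqrt{\Lambda_k}$. Except with probability $\zeta_k$, all $Z_y\ge-M$. For a standard normal $Z$, real $z$ and $t\ge0$, \eqref{eq:mills} gives
\begin{equation}\label{eq:anti}
\P(z-t\le Z<z,\ Z\ge-M)\le(1+M)\,t\,\P(Z<z).
\end{equation}
Fix $y=(h,s,a)$. Condition on the user and on all noise except that of the triples $(h,s,a')$ with $a'\ne a$. This fixes $Q(y)$ and $g^\pi(y)$, and the competing Q-values are independent Gaussians. On the event that they are all below $Q(y)$, the whole policy is constant, because earlier steps see only $V_h(s)=Q(y)$. Up to a null set, the event that $y$ is visited is therefore either this event or empty. Applying \eqref{eq:anti} to each competitor and removing the conditioning gives
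\[
\P_k\big(y\text{ is visited, \eqref{eq:tie} holds, all }Z_{y'}\ge-M\big)\le\sum_{a'\ne a}\frac{1+M}{\sigma(h,s,a')}\,\E_k\big[g^\pi(y)\mathbf 1\{y_h=y\}\big].
\]
By Cauchy--Schwarz, $\sum_{a'}1/\sigma(h,s,a')\le\sqrt{2AK/\beta_k}$. Summing over $y$,
\begin{equation}\label{eq:PF}
\P_k(W\in F)\lesssim\sqrt{\frac{AK}{SH^3}}\ \E_k\sum_hg^\pi(y_h)+\zeta_k .
\end{equation}

\emph{Passing to the true kernel.} We have
\[
g^\pi(y)\le|\xi(y)|+H\ex(y)+(1+1/H)\sum_{s'}P(s'|y)\,g^\pi(h+1,s',\pi_{h+1}(s')).
\]
Given $\pi$, the user follows $P$. Since $(1+1/H)^H\le3$, unrolling gives $\E_kg^\pi(y_h)\le3\E_k\sum_t(|\xi(y_t)|+H\ex(y_t))$ for every $h$. Substitute this into \eqref{eq:PF} and \eqref{eq:DF}.
\end{proof}

We can now sum over episodes.

\begin{theorem}\label{thm:main}
There is a universal constant $c$ such that, in every environment $(P,C)$, RLSVI is $\big(\rho+2\sqrt{\rho\log(1/\delta)},\delta\big)$-JDP for rewards with $\rho=\min\{\rho_0,\rho_1\}$, where
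\[
\rho_0=\frac{2K}{SH^2\log(2HSA)},\qquad \rho_1=cL\sqrt{HAK}\Big(HA(S+L)+\frac CS\Big).
\]
If all users, including $u$ and $u'$, are feasible, the same guarantee holds with
\[
\rho=\rho_2=c\Big(\frac L{SHq}+\frac C{SH^2}\Big).
\]
\end{theorem}
\begin{proof}
Put $l=\log(1/\delta)$. By \eqref{eq:norm} and Lemma~\ref{lem:shift}, $\E e^{\lambda\sum\ell_k}\le e^{\lambda(\lambda+1)\rho_0}$. Markov's inequality with $\lambda=\sqrt{l/\rho_0}$ gives \eqref{eq:goal} for $\rho_0$. This also covers $\rho_1$ when $K<A$, since then $\rho_1\ge\rho_0$.

For the remaining cases, we first show that
\begin{equation}\label{eq:budget}
\P\Big(\sum_k\Delta_k>B\Big)\le\delta/2
\end{equation}
with $B$ of the order of $\rho_2$ or $\rho_1$, respectively. Non-Markov users contribute at most $C\gamma^2$ by Lemma~\ref{lem:shift}, and $\sum_kH^2\zeta_k\le1/(SH)$. It remains to sum the main terms of Lemmas~\ref{lem:support} and~\ref{lem:tie} over Markov users $k>j$.

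\emph{The bound $\rho_2$.} Let $Y_k=\frac1H\sum_{x\in X}\mathbf 1\{\text{episode $k$ visits }x\}/N(x)\in[0,1]$. Each visit increases $N(x)$, so $\sum_kY_k\le L$. By Lemma~\ref{lem:mart}, $\sum_k\E_kY_k\le4L$ except with probability $\delta/2$. Lemma~\ref{lem:support} gives \eqref{eq:budget}.

\emph{The bound $\rho_1$.} Fix a triple $y$ and a set of states $G$. Apply Lemma~\ref{lem:mart} with $\lambda=1/H$ to the transitions of Markov users from $y$ into $G$, revealing states one step at a time. Take a union bound over $y$ and $G$, and use $e^\lambda-1\le\lambda+\lambda^2$. Except with probability $\delta/4$, the number of these transitions is at all times at most $(1+1/H)P(G|y)N(y)+H(S+L)$. On this event,
\[
N(y)\ex(y)\le H(S+L)+C_y,
\]
where $C_y$ is the total number of visits to $y$ by the target and the non-Markov users. Note that $\sum_yC_y\le H(C+1)$, and that $\ex(y)=0$ if $N(y)=0$.

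Now let $Y_k=\sum_h(|\xi(y_h)|+H\ex(y_h))\in[0,2H^2]$. Summing a harmonic series at each triple gives
\[
\sum_kY_k\le HL+HL\sum_y\big(H(S+L)+C_y\big)\lesssim H^2L\big(HSA(S+L)+C\big).
\]
By Lemma~\ref{lem:mart}, $\sum_k\E_kY_k\le2\sum_kY_k+4H^2L$ except with probability $\delta/4$. Lemma~\ref{lem:tie} gives \eqref{eq:budget}.

\emph{Conversion to JDP.} In both cases we may take $B\ge\gamma^2l$, so that $\lambda=\frac1{10}\sqrt{l/B}$ is at most $1/(10\gamma)$. Lemmas~\ref{lem:shift} and~\ref{lem:mgf}, with $\eta=10\gamma\le10$, give
\[
\E_ke^{\lambda\ell_k}\le\exp\big(144\lambda(1+\lambda)\Delta_k+e\zeta_k\big).
\]
Thus $\exp\sum_k(\lambda\ell_k-144\lambda(1+\lambda)\Delta_k-e\zeta_k)$ has mean at most one. Also $\sum_ke\zeta_k\le1$. By Markov's inequality and \eqref{eq:budget}, with probability at least $1-\delta$,
\[
\sum_k\ell_k\le144(1+\lambda)B+\frac{1+\log(2/\delta)}\lambda\le144B+55\sqrt{Bl}.
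\]
This proves \eqref{eq:goal} with $\rho=800B$.
\end{proof}

For deterministic dynamics, $q=1$ and every fixed feasible user is Markov. No distribution on users is then needed.

\begin{corollary}
If $P$ is deterministic, RLSVI is $\big(\rho+2\sqrt{\rho\log(1/\delta)},\delta\big)$-JDP in the ordinary sense on all sequences of feasible users, with $\rho=cL/(SH)$.
\end{corollary}

For fixed $A$ and $\delta$ and large $SH$, this gives $\varepsilon\le1$ for $e^{\Omega(SH)}$ episodes. The bound of \cite{lu} gives it for $O(H^2\log(HS))$ episodes.

\section{The rate is tight up to logarithms}
We construct an MDP in which users who never leave one state can detect the noise drawn at another, rarely visited state. Asymptotic notation refers to $K\to\infty$, uniformly in $p$. Let
\[
L_0=\log K,\qquad m=\lceil10L_0\rceil,\qquad H=m+1,\qquad L_0^{10}/\sqrt K\le p\le L_0^{-11}.
\]

\paragraph{The instance}
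The states are $\main=s_1$ and $\side$, and the actions are $0$ and $1$. From $(h,\main,a)$ with $h\le m$, the user moves to $\side$ with probability $(1+a)p$. Otherwise the state does not change. Rewards are $0$ before step $H$ and $1$ at step $H$, except that $x=(H,\side,0)$ has reward $0$. Put $\bar x=(H,\side,1)$. Every policy reaches each $(h,\main)$ with probability at least $1/2$, and each $(h,\side)$, $h\ge2$, with probability at least $p$. It reaches $(H,\side)$ with probability in $[mp/2,2mp]$. In particular $q=p$. Also $\beta_K=\Theta(L_0^4)$.

Users $2,\dots,K$ are i.i.d.\ from this MDP. The target is user $1$, who always moves to $\side$ at the first step. The version $u$ has the rewards above, and $u'$ has reward $1$ at $x$. The first policy is pure noise, so the target visits $x$ with probability $1/2$.

Let $n_*$ be the least integer with $\bar\Phi(\sqrt{n_*/\beta_K})\le1/(pKL_0^2)$. Since $\sqrt K\le pKL_0^2\le K$, we have $n_*=\Theta(\beta_KL_0)$. Let $n_k(y)$ count the visits to $y$ by users $2,\dots,k-1$. Call episode $k$ \emph{regular} if the following hold.
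\begin{enumerate}
\item[(R1)] $n_k(y)\ge K/(200H)$ for all $\main$ triples, and $n_k(y)\ge pK/(200H)$ for all $\side$ triples other than $x$.
\item[(R2)] For $y=(h,\main,a)$ with $h\le m$, the number of those visits that led to $\side$ is within $pn_k(y)/8+L_0^2$ of $(1+a)pn_k(y)$.
\item[(R3)] $n_k(x)\le n_*$.
\end{enumerate}
Regularity is determined by the view. Call $Z_y$ \emph{tame} if $|Z_y|\le4\sqrt{L_0}$. All noise in an episode is tame except with probability $8HK^{-8}$. At a triple $y\ne x$ that satisfies (R1), tame noise has size
\begin{equation}\label{eq:omega}
|\sigma(y)Z_y|\le\omega:=4\sqrt{\frac{200L_0H\beta_k}{pK}},\qquad\text{where}\quad\omega\le K^{-1/5},\quad pH\omega=o\big(\sqrt{\beta_k/K}\big).
\end{equation}
Write $J_h=V_h(\side)-V_h(\main)$ and $\hat p_{h,a}=\hat P(\side|h,\main,a)$.

\begin{lemma}\label{lem:regular}
With target $u$, all episodes $k>K/2$ are regular with probability $1-o(1)$.
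\end{lemma}
\begin{proof}
Lemma~\ref{lem:mart} with $\lambda=\pm1/20$ gives (R2) for all $k$ with probability $1-o(1)$.

For (R1), split episodes $2,\dots,\lfloor K/2\rfloor$ into $H$ blocks of length at least $K/(3H)$, assigned in order to steps $H,H-1,\dots,1$. Consider an episode in the block of step $h<H$. Suppose that (R2) holds, and that (R1) holds at all later steps. As $W(x)$ is centered, with probability at least $1/3$ we have $W(x)\le1$ and all later noise is tame. Both values of $V_{h+1}$ are then within $H\omega$ of $1$. Condition on such later noise.

Let $N$ be the smaller count of the two actions at $(h,s)$. The difference of their Q-values is Gaussian with variance at least $\beta_k/(N+1)$. The absolute value of its mean is at most $2$ if $N=0$. If $N\ge1$, it is zero at $\side$, and by (R2) at most $(3p+4L_0^2/(N+1))\,2H\omega$ at $\main$. In each case it is $o(\sqrt{\beta_k/(N+1)})$, by \eqref{eq:omega} and $\beta_k\ge H^3$. So each action has conditional probability at least $1/3$. The same holds at $(H,\main)$, where the mean difference is at most $1$ if $N=0$ and zero otherwise. Finally, $\bar x$ is always selected with probability at least $1/2$.

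Thus every triple of step $h$ other than $x$ is selected with probability at least $1/9$. It is visited with probability at least $1/18$ at $\main$ and $p/9$ at $\side$. Lemma~\ref{lem:mart} with $\alpha=1/K$ and induction over the blocks give (R1).

For (R3), let $\psi_k\le1/2$ be the conditional probability of selecting $x$. Then $x$ is visited with probability at most $2mp\psi_k$, which is at most $8\psi_k\le4$ times the probability of visiting $\bar x$. Hence $(9/8)^{n_k(x)}2^{-n_k(\bar x)}$ is a supermartingale, and it stays below $K$ except with probability $1/K$. On this event, $N(x)=n_*$ implies $N(\bar x)\ge n_*/10$. In an episode with $N(x)=n_*$ and $N(\bar x)\ge n_*/10$,
\[
\psi_k=\bar\Phi\bigg(\Big(\frac{\beta_k}{n_*+1}+\frac{\beta_k}{N(\bar x)+1}\Big)^{-1/2}\bigg)\le\bar\Phi\Big(\sqrt{n_*/(11\beta_K)}\Big)\le K^{-c}.
\]
Among these episodes, those with $N(\bar x)<2n_*^2$ contain at most $2n_*^2$ visits to $\bar x$, and hence at most $16K^{-c}n_*^2=o(1)$ expected visits to $x$. In the others, $\psi_k\le\bar\Phi(\sqrt{n_*/\beta_K})\le1/(pKL_0^2)$, so they contain at most $2m/L_0^2=o(1)$ expected visits to $x$. Therefore $N(x)$ never exceeds $n_*$, with probability $1-o(1)$.
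\end{proof}

Let $I_k$ indicate that user $k$ stays in $\main$ and receives action $1$ at all of the first $m$ steps. Put
\[
\theta=\frac1{8\beta_K},\qquad b_k=(1-2p)^m\,\bar\Phi\Big(\sqrt{(n_k(x)+2)/\beta_k}\Big).
\]

\begin{lemma}\label{lem:detect}
For large $K$, every regular episode $k>K/2$ has $b_k\gtrsim1/(pKL_0^2)$. Given the past, the mean of $I_k$ is at most $(1+\theta)b_k$ if the target is $u$ and visited $x$. It is at least $(1+3\theta)b_k$ if the target is $u'$.
\end{lemma}
\begin{proof}
Write $n=n_k(x)$. Since $\beta_K/\beta_k=1+O(1/L_0)$, we have $(n+2)/\beta_k\le(n_*-1)/\beta_K+O(1)$. The bound on $b_k$ follows from \eqref{eq:mills} and the minimality of $n_*$.

Let $F$ be the event that $\pi^k_h(\main)=1$ for all $h\le m$. The mean of $I_k$ is $(1-2p)^m$ times the probability of $F$. By (R1) and (R2), $\hat p_{h,a}\le3p$ and $\hat p_{h,1}-\hat p_{h,0}\in[p/2,3p/2]$. Action $1$ is chosen at $(h,\main)$ when
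\begin{equation}\label{eq:test}
w_h+(\hat p_{h,1}-\hat p_{h,0})J_{h+1}>0,
\end{equation}
where $w_h$ is the difference of the two noise terms. It is a centered Gaussian with variance at least $\beta_k/K$, independent of later steps. Under tame noise, \eqref{eq:rlsvi} gives
\[
|J_H-(W(x)-1)_+|\le2\omega,\qquad |J_h-(1-\hat p_{h,a})J_{h+1}|\le2\omega\quad(2\le h\le m),
\]
where $a=\pi^k_h(\main)$.

Let $\tau=L_0^{-6}$. If $W(x)\ge1+\tau$ and all noise is tame, then all $J_h\ge\tau/2$. The second term of \eqref{eq:test} is then at least $L_0^4/(4\sqrt K)$, while $|w_h|=O(L_0^3/\sqrt K)$ by (R1). So $F$ occurs.

If instead $W(x)\le1$ and the noise after step $h$ is tame, then $|J_{h+1}|\le2H\omega$. By \eqref{eq:omega}, inequality \eqref{eq:test} then has conditional probability at most $2/3$. Revealing the steps backwards, the event that $F$ occurs with $W(x)\le1$ and tame noise has probability at most $(2/3)^m\le K^{-4}$. In either world, given the past, we conclude that
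\begin{equation}\label{eq:sandwich}
\Pr(W(x)\ge1+\tau)-K^{-3}\le\Pr(F)\le\Pr(W(x)>1)+K^{-3}.
\end{equation}

If the target is $u$ and visited $x$, then $\Pr(W(x)>1)=\bar\Phi(\sqrt{(n+2)/\beta_k})$. If the target is $u'$, this probability is $\bar\Phi(\frac n{n+1}\sqrt{(n+2)/\beta_k})$ if it visited $x$, and $\bar\Phi(\sqrt{(n+1)/\beta_k})$ otherwise. By \eqref{eq:mills}, both are at least
\[
\bar\Phi\Big(\sqrt{(n+1)/\beta_k}\Big)\ge e^{1/(2\beta_k)}\,\bar\Phi\Big(\sqrt{(n+2)/\beta_k}\Big)\ge(1+4\theta)\,\bar\Phi\Big(\sqrt{(n+2)/\beta_k}\Big).
\]
Since $1/\sigma(x)=O(\sqrt{L_0})$, raising the threshold from $1$ to $1+\tau$ changes the probability by a factor $1-O(\tau L_0)=1-o(\theta)$. Also $K^{-3}=o(\theta b_k)$. The lemma follows from \eqref{eq:sandwich}.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $K$ be sufficiently large and let $(\log K)^{10}/\sqrt K\le p\le(\log K)^{-11}$. There is an MDP with $S=A=2$, $H=O(\log K)$ and $q=p$ such that, if RLSVI is $(\varepsilon,\delta)$-JDP for rewards in $(P,0)$ with $\delta\le1/3$, then
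\[
\varepsilon\ge\frac{c}{p\log^{10}K}.
\]
This holds even for a feasible target among i.i.d.\ users. At the smallest $p$, it gives $\varepsilon\ge c\sqrt K/\log^{20}K$.
\end{theorem}
\begin{proof}
All sums are over $K/2<k\le K$. Let $\mathcal G$ be the event that these episodes are regular, and let
\[
E=\mathcal G\cap\Big\{\sum I_k\le(1+2\theta)\sum b_k\Big\}.
\]
The event $E$ is determined by the view. On $\mathcal G$ we have $\theta^2\sum b_k\ge T:=c/(pL_0^{10})$, and $T\to\infty$.

With target $u'$, use Lemma~\ref{lem:mart} with $\lambda=-\theta/2$. By Lemma~\ref{lem:detect}, on $E$ the logarithm of the supermartingale is at least
\[
\big((1-e^{-\theta/2})(1+3\theta)-\tfrac\theta2(1+2\theta)\big)\sum b_k\ge T/4.
\]
Hence $\P'(E)\le e^{-T/4}$. With target $u$, use $\lambda=\theta/4$. If the target visited $x$ and $\mathcal G\setminus E$ occurs, the logarithm is at least
\[
\big(\tfrac\theta4(1+2\theta)-(e^{\theta/4}-1)(1+\theta)\big)\sum b_k\ge T/8.
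\]
Together with Lemma~\ref{lem:regular}, this gives $\P(E)\ge1/2-o(1)$. Privacy requires $1/2-o(1)\le e^{\varepsilon-T/4}+1/3$, so $\varepsilon\ge T/4-2$.
\end{proof}

On these instances, for fixed $\delta$, Theorem~\ref{thm:main} gives $\varepsilon=O(1/p)$. Theorem~\ref{thm:lower} also rules out any bound $\mathrm{poly}(S,A,H)\,K^{a}$ with $a<1/2$ that holds in all MDPs.

\section{RLSVI protects whole trajectories}
We now let $u,u'$ be arbitrary, and use the transcript of Section~\ref{sec:main}. Let $X$ be the set of at most $2H$ triples visited by the target in either world. Fix $k>j$, write $\beta=\beta_k\ge H^3/2$, and mark the second world by primes. Put $m_y(V)=\hat R(y)+\langle\hat P(\cdot|y),V\rangle$. The estimates agree outside $X$. On $X$, at most one sample is added, removed or replaced, so
\begin{equation}\label{eq:sens}
|N(y)-N'(y)|\le1,\qquad |m_y(V)-m'_y(V)|\le\frac{4(1+\|V\|_\infty)}{N(y)+1}.
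\end{equation}
Let $M=4\sqrt L$ and $\zeta=e^{-7L}$. All $|Z_y|\le M$ except with probability $\zeta$.

Given the next value function $V$, the entry $Q(y)$ is Gaussian in each world. The ratio of the two variances lies in $[1/2,2]$ and is within $2/(N(y)+1)$ of one. Within $M$ standard deviations of either mean, the absolute log-ratio of the densities is therefore at most
\begin{equation}\label{eq:ratio}
c\Big(\frac{M^2}{N(y)+1}+bM+b^2\Big),\qquad b=\frac{1+\|V\|_\infty}{\sqrt{\beta(N(y)+1)}}.
\end{equation}
Call $y$ \emph{low} if $N(y)<n:=\lceil\beta_KM^2\rceil$, and \emph{high} otherwise. We use this same partition in both worlds. Let $\Low$ be the event that $\pi^k$ selects some low triple.

\begin{lemma}\label{lem:traj}
Given $O_{<k}$, the two laws of $\pi^k$ are $(cH^3L,\zeta)$-close, and
\[
\Delta_k\lesssim\P_k(\Low)+HL\sum_{x\in X\text{ high}}\frac{\P_k(\pi^k\text{ selects }x)}{N(x)}+H^2\zeta .
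\]
\end{lemma}
\begin{proof}
Generate the Q-table backwards. Its conditional densities differ only on $X$. If all $|Z_y|\le M$, then $\|V_h\|_\infty\le H(1+M\sqrt\beta)$, and \eqref{eq:ratio} is $O(H^2M^2)$. Summing over $X$ proves the closeness.

For the second claim, we may assume that every state has a high action at every step, since otherwise $\P_k(\Low)=1$. Let $V^0,\pi^0$ come from \eqref{eq:rlsvi} with the maximum restricted to high triples. If the high noise satisfies $|Z_y|\le M$, it perturbs each reward by at most $1$, so $\|V^0_h\|_\infty\le2H$ in either world.

\emph{The event $\Low$ has comparable probability in the second world.} By backward induction, $\Low$ occurs exactly when some low $y=(h,s,a)$ has
\[
\sigma(y)Z_y>t_y:=V_h^0(s)-m_y(V^0_{h+1}),
\]
up to a null set. Otherwise $\pi^k=\pi^0$. Condition on the same high noise in both worlds, with all $|Z_y|\le M$. These events are then independent, so $\Low$ has probability within a constant factor of $\min\{1,\sum_{y\text{ low}}\bar\Phi(t_y/\sigma(y))\}$.

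On high triples $M|\sigma-\sigma'|\le1/n$, so \eqref{eq:sens} gives $\|V^0_h-V^{0\prime}_h\|_\infty\lesssim H^2/n$. Consider a low $y$ with count $N$, and let $\kappa=1/\sigma(y)=\sqrt{(N+1)/\beta}$. Then
\[
|t_y|,|t'_y|\le5H,\qquad |t_y-t'_y|\lesssim\frac H{N+1}+\frac{H^2}n,\qquad|\kappa-\kappa'|\le\frac\kappa{N+1}.
\]
By \eqref{eq:mills} and $N+1\le n$,
\[
\Big|\log\frac{\bar\Phi(\kappa't'_y)}{\bar\Phi(\kappa t_y)}\Big|\lesssim(1+H\kappa)\,\kappa\Big(\frac H{N+1}+\frac{H^2}n\Big)\le\frac H{\sqrt\beta}+\frac{H^2}{\sqrt{n\beta}}+\frac{H^2+H^3}\beta\lesssim1.
\]
It follows that $\P'_k(\Low)\lesssim\P_k(\Low)+\zeta$.

\emph{The restricted policies are close.} Replace the estimates at the high triples $x\in X$ one at a time. For one replacement, condition on all other noise, and suppose it is bounded by $M$. The restricted policy is then the same function of $Q(x)$ before and after the replacement. This function is constant wherever $x$ is not selected. By \eqref{eq:ratio} with $\|V\|_\infty\le2H$, the two laws of $Q(x)$ are $(\eta_x,\zeta)$-close with $\eta_x=cM/\sqrt{N(x)}\lesssim1/H$.

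Apply Lemma~\ref{lem:hel}(b) with $G$ the set of policies selecting $x$, and then average using convexity. The squared Hellinger distance for this replacement is at most $c\zeta$ plus $c\eta_x^2$ times the sum of the two probabilities of selecting $x$. Consecutive unconditional laws are $(\eta_x,2\zeta)$-close and $\sum_x\eta_x\lesssim1$. So each of these probabilities is at most $c\P_k(\pi^0\text{ selects }x)+cH\zeta$. By the triangle inequality, the two laws of $\pi^0$ have squared Hellinger distance at most
\[
cHL\sum_{x\in X\text{ high}}\frac{\P_k(\pi^0\text{ selects }x)}{N(x)}+cH^2\zeta.
\]
In each world $\pi^k=\pi^0$ outside $\Low$, and $H^2L/n\lesssim1$. Another use of the triangle inequality gives the stated bound for the laws of $\pi^k$. Post-processing gives it for $\Delta_k$.
\end{proof}

\begin{theorem}\label{thm:traj}
Suppose that $d^\pi(y)>0$ whenever $\pi$ selects $y$. Then RLSVI is $(\varepsilon,\delta)$-JDP for trajectories in the environment $(P,C)$, with
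\[
\varepsilon=cH^3L\Big(\frac{S^2AH^4L^2}q+C\Big).
\]
\end{theorem}
\begin{proof}
A Markov user visits each selected triple with probability at least $q$. At most $HSAn$ episodes visit a triple that is low at the time. The sum of $1/N(x)$ over all visits to high triples of $X$ is at most $2HL$. Two applications of Lemma~\ref{lem:mart} therefore bound the sum of the estimates in Lemma~\ref{lem:traj}. Each non-Markov user contributes at most $2$. Except with probability $\delta/2$,
\[
\sum_k\Delta_k\le c\,\frac{HSAn+H^2L^2}q+2C\le B:=c\Big(\frac{S^2AH^4L^2}q+C\Big).
\]
Let $\eta=cH^3L+1$, with the constant of Lemma~\ref{lem:traj}. Closeness gives $\P_k(\ell_k>\eta)\le e^{-1}\P_k(\ell_k>\eta)+\zeta$. Thus all $\ell_k\le\eta$, except with probability $2K\zeta\le\delta/4$. Lemma~\ref{lem:mgf} with $\lambda=1/\eta$ shows that $\exp\sum_k(\min\{\ell_k,\eta\}/\eta-13\Delta_k)$ has mean at most one. By Markov's inequality, $\sum_k\ell_k\le\eta(13B+L)$ with probability at least $1-\delta$. This is \eqref{eq:goal}.
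\end{proof}

For example, if all transition probabilities are at least $p_0>0$, the hypothesis holds and $q\ge p_0$.

\section{Discussion}
In a Markov environment, the reward privacy loss of RLSVI is at most $\min\{1/q,\sqrt K\}$ for feasible users, up to factors polynomial in $S$, $A$, $H$ and $\log(K/\delta)$, and this rate is attained. The algorithm is not modified, so its regret guarantees \cite{russo} continue to apply.

The sublinear bounds need most users to be Markov. For $C=K-1$ we obtain only the linear bound $\rho_0$. The constants and the dependence on $S$, $A$ and $H$ are not optimized, so $\rho_1$ improves on $\rho_0$ only for large $K$. The lower bound is asymptotic and uses a horizon of order $\log K$, which leaves open the exact exponent for a fixed horizon. We also do not know the rate for whole trajectories in Markov environments without the reachability assumption.

\begin{thebibliography}{99}
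\bibitem{azar} M.~G. Azar, I.~Osband, and R.~Munos. Minimax regret bounds for reinforcement learning. \emph{ICML}, 2017.
\bibitem{chowdhury} S.~R. Chowdhury and X.~Zhou. Differentially private regret minimization in episodic Markov decision processes. \emph{AAAI}, 2022.
\bibitem{cohen} E.~Cohen and X.~Lyu. The target-charging technique for privacy analysis across interactive computations. \emph{NeurIPS}, 2023.
\bibitem{dwork} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. \emph{TCC}, 2006.
\bibitem{hall} R.~Hall, A.~Rinaldo, and L.~Wasserman. Random differential privacy. arXiv:1112.2680, 2011.
\bibitem{kearns} M.~Kearns, M.~Pai, A.~Roth, and J.~Ullman. Mechanism design in large games: Incentives and privacy. \emph{ITCS}, 2014.
\bibitem{lebensold} J.~Lebensold, D.~Precup, and B.~Balle. On the privacy of selection mechanisms with Gaussian noise. arXiv:2402.06137, 2024.
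\bibitem{lu} H.~Lu, P.~Gajane, S.~Bai, and M.~S. Talebi. Randomized least squares value iteration itself is joint differentially private. arXiv:2606.01952, 2026.
\bibitem{maciazek} T.~Maciazek. Differential privacy of Gaussian process posterior sampling. arXiv:2606.17995, 2026.
\bibitem{mironov} I.~Mironov. R\'enyi differential privacy. \emph{CSF}, 2017.
\bibitem{osband} I.~Osband, B.~Van Roy, D.~Russo, and Z.~Wen. Deep exploration via randomized value functions. \emph{JMLR}, 20, 2019.
\bibitem{ou} T.~Ou, M.~Avella Medina, and R.~Cummings. Thompson sampling itself is differentially private. arXiv:2407.14879, 2024.
\bibitem{qiao} D.~Qiao and Y.-X. Wang. Near-optimal differentially private reinforcement learning. \emph{AISTATS}, 2023.
\bibitem{russo} D.~Russo. Worst-case regret bounds for exploration via randomized value functions. \emph{NeurIPS}, 2019.
\bibitem{tossou} A.~Tossou and C.~Dimitrakakis. On the differential privacy of Thompson sampling with Gaussian prior. arXiv:1806.09192, 2018.
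\bibitem{vietri} G.~Vietri, B.~Balle, A.~Krishnamurthy, and Z.~S. Wu. Private reinforcement learning with PAC and regret guarantees. \emph{ICML}, 2020.
\bibitem{wong} W.~H. Wong and X.~Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \emph{Annals of Statistics}, 23, 1995.
\end{thebibliography}

\appendix
\section{Technical appendix}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
The R\'enyi divergence of order $1+\lambda$ between $Z$ and $Z+v$ is $(1+\lambda)\|v\|^2/2$, and it does not increase under post-processing \cite{mironov}. This is the moment bound. Use it at $\mu=\Lambda/\gamma\ge1$ to get $\E_\nu e^{\mu\ell}\le e^{\mu^2\|v\|^2}\le e^{4\Lambda}$. For $0\le\lambda\le1/(10\gamma)$,
\[
\E_\nu\big[e^{\lambda\ell}\mathbf 1\{\ell>10\gamma\}\big]\le e^{-10\gamma(\mu-\lambda)+4\Lambda}=e^{10\gamma\lambda-6\Lambda}.
\]
Taking $\lambda=0$ and exchanging the two laws gives closeness. Finally, $\Hel(\nu,\nu')\le2(1-e^{-\|v\|^2/8})\le\gamma^2$.
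\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hel}]
For $a\ge b\ge0$ with $a>0$,
\[
a-b=(1-e^{-\eta})a+e^{-\eta}(a-e^\eta b)\le\eta a+(a-e^\eta b)_+ .
\]
Multiplying by $(a-b)/a\le1$ gives $(\sqrt a-\sqrt b)^2\le(a-b)^2/a\le\eta(a-b)+(a-e^\eta b)_+$. Summing over outcomes proves (a). For (b), assume by symmetry that $\nu\le\nu'$ outside $G$. The displayed inequality gives $\TV(\nu,\nu')=\sum_G(\nu-\nu')_+\le\eta\nu(G)+\zeta$. Now apply (a).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mgf}]
Let $t=\frac12\min\{\ell,\eta\}$ and $Y=1-e^{-t}$. Then $\E_\nu Y\le\frac12\Hel(\nu,\nu')$ and $\E_\nu Y^2\le\Hel(\nu,\nu')$, since both are equalities without truncation. From $1+t\le e^t$ we get $t-Y\le tY$. For $t\ge0$ this implies $|t|\le(1+\eta/2)|Y|$, and for $t<0$ we have $|t|\le|Y|$. Hence $2t\le2Y+(2+\eta)Y^2$ and $(2t)^2\le(2+\eta)^2Y^2$. Apply $e^z\le1+z+z^2$, valid for $z\le1$, to $z=2\lambda t$.
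\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mart}]
By convexity, $e^{\lambda Y}\le1+(e^\lambda-1)Y$ for $Y\in[0,1]$, which gives the supermartingale property. The maximal bound is Ville's inequality. For the last claim, take $\lambda=-1$ and use $1-e^{-1}\ge1/2$.
\end{proof}

\end{document}
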